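\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BMP}{\mathrm{BMP}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
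\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title[The Price of Linearizing with Monomials]{The Price of Linearizing Binary
Polynomials with Additional Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Relaxations of polynomial optimization problems over binary variables are
usually strengthened by adding variables for further monomials. We show that
this approach can miss compact formulations, however the monomials and the
constraints are chosen. We construct sets of monomials of total length~$\ell$
whose multilinear polytope has a linear extended formulation of size
$\cO(\ell^2)$, while every exact linear formulation whose variables are
monomials has size $2^{\Omega(\sqrt{\ell})}$. This remains true if the monomials
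may contain complemented variables. Such formulations of polynomial size have an
integrality gap of $\Omega(\sqrt{\ell}/\log^3\ell)$, and exact semidefinite ones
have size $2^{\Omega(\ell^{1/6})}$. Conversely, every multilinear polytope with
a compact extended formulation has a formulation by monomials of size
$2^{\cO(\sqrt{\ell}\log^2\ell)}$. Hence, the separation for linear formulations
is best possible up to logarithmic factors in the exponent.
\end{abstract}
\maketitle

\noindent\textbf{Keywords:} polynomial optimization, linearization, extended
formulation, semidefinite programming

\section{Introduction}

Let $\cT$ be a family of subsets of $[n]\define\{1,\dots,n\}$ of cardinality at
least two, the \emph{target monomials}, and let $\cS$ be the family of
singletons. Writing $m(x)\define\prod_{i\in m}x_i$, we consider the problem
\begin{equation}\label{eq:problem}
 \max\Big\{\sum_{m\in\cS\cup\cT}a_m\,m(x) : x\in\{0,1\}^n\Big\}.
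\end{equation}
It amounts to linear optimization over the \emph{multilinear polytope}
\[
 \BMP(\cT)\define\conv\big\{(m(x))_{m\in\cS\cup\cT} : x\in\{0,1\}^n\big\}.
\]
We measure the input by its \emph{length} $\ell\define n+\sum_{m\in\cT}|m|$, and
we call a formulation \emph{compact} if its size is polynomial in $\ell$.

The polytope $\BMP(\cT)$ often becomes easier to describe once variables for
monomials outside $\cT$ are added. Hojny, Pfetsch and Walter~\cite{HPW} determine
when this gives an exact formulation, provided that each monomial is tied to
smaller ones by a single \textsc{AND}-constraint, and they ask what more general
linearizations can achieve. We study the most general form of this question, in
which any monomials and any valid constraints may be used:
\begin{quote}
If $\BMP(\cT)$ has a compact extended formulation, does it have one whose
variables are monomials? If not, how large can the loss be?
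\end{quote}

\subsection{Literature Review}

There is considerable evidence for a positive answer. The standard linearization
is exact precisely for Berge-acyclic families~\cite{BCR,DK18}. Additional
monomials with \textsc{AND}-constraints handle the $\gamma$-acyclic
ones~\cite{DK18,DK21,HPW}, and the combined strength of all recursive
linearizations is that of the extended flower inequalities~\cite{Kha,SW}. With
other inequalities, additional monomials give compact formulations for bounded
treewidth~\cite{BM,WJ} and for $\beta$-acyclic families~\cite{DKbeta}; see
also~\cite{DKcer}. Del Pia and Khajavirad~\cite{DKpb,DKbeyond} reach further
classes using products of possibly complemented variables, and
Walter~\cite{Wal} studies how many such products are needed to express a
function. Capelli, Del Pia and Di Gregorio~\cite{CDD} derive formulations from
Boolean circuits, in particular for bounded incidence treewidth. For that class,
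too, monomials suffice (Lemma~\ref{lem:treewidth} below).

The hierarchies of Sherali and Adams~\cite{SA} and of Lasserre~\cite{Las} also
use monomials as variables. For approximating constraint satisfaction problems,
general linear and semidefinite relaxations of polynomial size are no stronger
than these hierarchies~\cite{CLRS,LRS}. Those results concern relaxations that
serve all instances on $n$ variables, whereas our formulations are tailored
to~$\cT$.

In the other direction, de Rezende et al.~\cite{RLNS} show that complemented
variables can shorten Sherali--Adams and sum-of-squares refutations
exponentially. This is the closest separation known to us. Like other lower
bounds for hierarchies, it says that a particular inequality is hard to derive
by fixed rules. In our setting, any single valid inequality may simply be added
as a constraint. Lower bounds on extension
complexity~\cite{DKbeyond,FMPTW,KW} do allow arbitrary constraints, but they
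cannot apply to a polytope that has a compact formulation. In spirit, our
question resembles the one for symmetric formulations, which Kaibel, Pashkovich
and Theis~\cite{KPT} showed to be superpolynomially weaker than general ones.

\subsection{Contribution and Outline}

We show that the answer to the first question is negative, and we determine the
worst-case loss up to logarithmic factors in the exponent. To our knowledge, no
superpolynomial loss was known.

Section~\ref{sec:def} defines linearizations and introduces a family $\cT_N$ of
length $\ell=\Theta(N^2)$. Section~\ref{sec:compact} gives an extended
formulation of size $\cO(\ell^2)$ for it (Theorem~\ref{thm:compact}).
Section~\ref{sec:lower} contains our first main result
(Theorem~\ref{thm:lower}): exact linearizations of $\cT_N$ have size
$2^{\Omega(\sqrt\ell)}$, even if the monomials may contain complemented
variables, and neither approximation nor semidefinite constraints lead to
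polynomial size. Thus, the result covers every way of selecting monomials for
recursive McCormick relaxations, reformulation-linearization techniques or sparse
moment relaxations, combined with arbitrary cutting planes.
Section~\ref{sec:existence} contains the second main result
(Theorem~\ref{thm:upper}): whenever a compact formulation exists, monomials
achieve size $2^{\cO(\sqrt\ell\log^2\ell)}$. We end with open questions.

\section{Linearizations and Their Certificates}\label{sec:def}

A \emph{literal} is a function $x_i$ or $1-x_i$, and a \emph{signed monomial} is
a product of literals of distinct variables. For a set $\cM$ of signed
monomials, let $y(x)\define(m(x))_{m\in\cM}$.

\begin{definition}
A \emph{semidefinite linearization} $\cL$ of $\cT$ consists of a set
$\cM\supseteq\cS\cup\cT$ of signed monomials and a relaxation
$P(\cL)\subseteq\R^{\cM}$ that contains $y(x)$ for all $x\in\{0,1\}^n$. The
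relaxation is described by any number of linear equations and a constraint
$\Phi(y)\succeq0$, where $\Phi$ is an affine map to the symmetric $r\times r$
matrices. The \emph{size} of $\cL$ is $|\cM|+r$. We call $\cL$ \emph{polyhedral}
if $\Phi$ is diagonal, i.e., if the constraint consists of $r$ linear
inequalities. We call $\cL$ \emph{exact} if the projection of $P(\cL)$ onto the
coordinates $\cS\cup\cT$ is $\BMP(\cT)$.
\end{definition}

Several matrix constraints can be combined into one block diagonal constraint.
The linearizations of~\cite{HPW} are polyhedral, and their integrality with
respect to $\cT$ is exactness. For $p=\sum_{m\in\cS\cup\cT}a_m m$, the bound
provided by $\cL$ is
\[
 \cL(p)\define\sup\Big\{\sum_{m\in\cS\cup\cT}a_my_m : y\in P(\cL)\Big\}.
\]
The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number
of inequalities in a linear extended formulation of $P$ with arbitrary
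additional variables.

We need the usual factorization of slacks~\cite{FMPTW,GPT,Yan}. What matters
here is that one factor has entries in the span of $\cM\cup\{1\}$.

\begin{proposition}\label{prop:dual}
If $\cL(p)\le\gamma$, then there is a matrix $\Lambda\succeq0$ of order $r+1$
such that
\[
 \gamma-p(x)=\langle\Lambda,\Phi(y(x))\oplus(1)\rangle
 \qquad\text{for all }x\in\{0,1\}^n.
\]
\end{proposition}

\begin{proof}
Let $Y$ be the affine hull of the points $y(x)$, and let $\bar y$ be their
average. The equations of $\cL$ hold on $Y$, so the objective is at most $\gamma$
on $\{y\in Y:\Phi(y)\succeq0\}$. Since $\Phi(\bar y)$ is the average of the
positive semidefinite matrices $\Phi(y(x))$, its kernel lies in the kernel of
each of them, and hence in that of $\Phi(y)$ for all $y\in Y$. After restricting
$\Phi$ to the orthogonal complement of this kernel, $\bar y$ is strictly
feasible. By strong duality, $\gamma-\sum_m a_my_m=\lambda+\langle\Lambda',\Phi(y)\rangle$
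on $Y$ for some $\lambda\ge0$ and $\Lambda'\succeq0$. Take
$\Lambda\define\Lambda'\oplus(\lambda)$.
\end{proof}

The following family is used throughout Sections~\ref{sec:compact}
and~\ref{sec:lower}.

\begin{example}\label{ex:family}
Let $N\ge2$, and consider an $N\times N$ array. The \emph{cell} $(i,j)$ in row $i$
and column $j$ holds two variables $x_{ij}$ and $x'_{ij}$. The family $\cT_N$
consists of
\begin{itemize}
\item the \emph{local monomials}, i.e., all monomials of degree at least two in
the four variables of two cells $(i,j-1)$ and $(i,j)$, and
\item the \emph{column monomials} $c_j\define\prod_{i\in[N]}x_{ij}x'_{ij}$ for
$j\in[N]$.
\end{itemize}
We have $n=2N^2$ and $\ell=\Theta(N^2)$. The shape of $\cT_N$, with $N$ chains
that are linked only through one hub per column, is borrowed from the graphs of
Pohoata~\cite{Poh} and Davies~\cite{Dav}.
\end{example}

\section{A Compact Extended Formulation}\label{sec:compact}

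\begin{theorem}\label{thm:compact}
The polytope $\BMP(\cT_N)$ has a linear extended formulation with $\cO(N^4)$
variables, constraints and nonzero coefficients.
\end{theorem}

The formulation comes from a dynamic program. If the first $i$ cells of a column
contain only ones, then this column splits the first $i$ rows into independent
parts. Otherwise, its column monomial vanishes regardless of the remaining rows.

\subsection{Decomposition Rules}

The \emph{state} of a cell is the value of $(x_{ij},x'_{ij})$, and we write
$\one\define(1,1)$. A column is \emph{$i$-full} if its cells in rows $1,\dots,i$
have state $\one$. In particular, every column is $0$-full. We add two artificial
columns $0$ and $N+1$, which occur in no monomial.

For $i,k\in[N]$ and states $\sigma,\tau$, define
$v(i,k,\sigma,\tau)\in\{0,1\}^{\cS\cup\cT_N}$ as follows. For a singleton or
local monomial whose rightmost cell is $(i,k)$, the entry is its value when the
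cells $(i,k-1)$ and $(i,k)$ have states $\sigma$ and $\tau$. All other entries
are zero. Let $e_k$ be the unit vector belonging to $c_k$. For $k=N+1$, both
vectors are zero.

A \emph{filling} assigns states to the cells in some rows and in columns
$j,\dots,k$. Its \emph{weight} is the sum of the corresponding vectors
$v(i,l,\cdot,\cdot)$ over its rows $i$ and over $j<l\le k$. We use three kinds of
\emph{classes} of fillings, where $0\le j<k\le N+1$ in the first two.
\begin{itemize}
\item $\cR_i(j,k,\sigma,\tau)$ contains the fillings of row $i$ in columns
$j,\dots,k$ that begin with state $\sigma$ and end with state $\tau$.
\item $\cB_i(j,k,\tau)$ contains the fillings of rows $1,\dots,i$ in columns
$j,\dots,k$ such that column $j$ is $i$-full, no column strictly between $j$ and
$k$ is $i$-full, column $k$ is $(i-1)$-full, and cell $(i,k)$ has state $\tau$.
Accordingly, $\cB_0(j,k,\one)$ consists of the empty filling if $k=j+1$ and is
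empty otherwise.
\item $\cF(k)$, for $0\le k\le N+1$, contains the fillings of all rows in columns
$0,\dots,k$ such that columns $0$ and $k$ are $N$-full. In this class we add
$e_l$ to the weight for each $N$-full column $l>0$.
\end{itemize}
The weights occurring in $\cF(N+1)$ are exactly the vertices of $\BMP(\cT_N)$.
Consider the following rules. Each has a class on the left, and a sum of classes
and possibly a constant vector on the right.
\begin{subequations}\label{eq:rules}
\begin{align}
 \cR_i(k-1,k,\sigma,\tau)&\to v(i,k,\sigma,\tau),\label{r1}\\
 \cR_i(j,k,\sigma,\tau)&\to\cR_i(j,k-1,\sigma,\sigma')+v(i,k,\sigma',\tau)
   \quad(k>j+1),\label{r2}\\
 \cB_0(k-1,k,\one)&\to0,\\
 \cB_i(j,k,\tau)&\to\cB_{i-1}(j,k,\one)+\cR_i(j,k,\one,\tau),\label{b1}\\
 \cB_i(j,k,\tau)&\to\cB_i(j,l,\sigma)+\cB_{i-1}(l,k,\one)+\cR_i(l,k,\sigma,\tau)
   \quad(j<l<k,\ \sigma\ne\one),\label{b2}\\
 \cF(0)&\to0,\\
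 \cF(k)&\to\cF(j)+\cB_N(j,k,\one)+e_k\quad(j<k).\label{f1}
\end{align}
\end{subequations}
The rules are acyclic: order the classes $\cR$ by $k-j$, then the classes $\cB$
lexicographically by $(i,k-j)$, and then the classes $\cF$ by $k$. A
\emph{derivation} starts from a class and applies rules until only a sum of
vectors remains.

\begin{lemma}\label{lem:rules}
The vectors derivable from a class are exactly the weights of its fillings.
\end{lemma}

\begin{proof}
By induction, it suffices to show that the fillings of a class are those obtained
by joining fillings from the right-hand side of one of its rules. The weights
add up by definition.

Rules~\eqref{r1} and~\eqref{r2} split off the last cell of a row. For a filling
in $\cB_i(j,k,\tau)$ with $i\ge1$, let $l$ be the last $(i-1)$-full column before
$k$. The first $i-1$ rows in columns $l,\dots,k$ form a filling in
$\cB_{i-1}(l,k,\one)$. If $l=j$, we obtain~\eqref{b1}. Otherwise, column $l$ is
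not $i$-full, so cell $(i,l)$ has a state $\sigma\ne\one$, and we
obtain~\eqref{b2}. Conversely, the parts in these two rules agree on their common
cells. No column strictly between $l$ and $k$ is $(i-1)$-full, so none is
$i$-full, whatever row $i$ contains. Finally, \eqref{f1} splits a filling at the
last $N$-full column before $k$.
\end{proof}

\subsection{Construction of the Formulation}

We turn the rules into a linear program by the method of Martin, Rardin and
Campbell~\cite{MRC}.

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Let $v_\rho$ be the constant vector of rule $\rho$, or zero if it has none.
Introduce variables $\lambda_\rho\ge0$, and require $y=\sum_\rho\lambda_\rho v_\rho$
and
\begin{equation}\label{eq:flow}
 \sum_{\rho\,:\,X\text{ on the left}}\lambda_\rho
 -\sum_{\rho\,:\,X\text{ on the right}}\lambda_\rho=
 \begin{cases}1&\text{if }X=\cF(N+1),\\0&\text{otherwise}\end{cases}
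\end{equation}
for every class $X$. There are $\cO(N^4)$ rules, each contributing $\cO(1)$
nonzeros.

Counting the uses of each rule in a derivation from $\cF(N+1)$ gives a solution.
Hence, the projection onto $y$ contains $\BMP(\cT_N)$ by Lemma~\ref{lem:rules}.
Conversely, given a solution $\lambda$, generate a random derivation from
$\cF(N+1)$, choosing among the rules for a class with probabilities proportional
to $\lambda_\rho$. By~\eqref{eq:flow}, these numbers have a positive sum for every
class that is reached. Induction along the reversed order of the classes shows,
again by~\eqref{eq:flow}, that rule $\rho$ is used $\lambda_\rho$ times in
expectation. Thus, $y$ is the expected derived vector and lies in $\BMP(\cT_N)$.
\end{proof}

\begin{remark}\label{rem:variables}
The variables $\lambda_\rho$ have a simple meaning. In the derivation for a point
$x$, a class $\cB$ or $\cF$ occurs exactly if it contains the corresponding part
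of $x$. The class $\cR_i(j,k,\sigma,\tau)$ occurs exactly if its end states agree
with $x$ and $j$ is the last $(i-1)$-full column before $k$. Hence, each
$\lambda_\rho$ is a product of literals and of factors
$1-\prod_{h\le i}x_{hl}x'_{hl}$. The only ingredient that linearizations lack is
the multiplication of \emph{complemented additional monomials}.
\end{remark}

\section{Lower Bounds for Linearizations}\label{sec:lower}

We now state our first main result.

\begin{theorem}\label{thm:lower}
There are a constant $c>0$ and, for all sufficiently large $N$, polynomials
$p_A$, $\varnothing\ne A\subseteq[N]$, with monomials in $\cS\cup\cT_N$ and
maximum~$1$ on $\{0,1\}^n$, such that the following hold for every semidefinite
linearization $\cL$ of $\cT_N$ of size $s$.
\begin{enumerate}[label=(\alph*)]
\item\label{it:exact} If $\cL$ is polyhedral and $\cL(p_A)=1$ for all $A$, then
$s\ge2^{cN}$.
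\item\label{it:gap} If $\cL$ is polyhedral, then $\cL(p_A)\ge cN/\log^3s$ for
some $A$.
\item\label{it:sdp} If $\cL(p_A)\le11/10$ for all $A$, then $s\ge2^{cN^{1/3}}$.
\end{enumerate}
\end{theorem}

We first define the polynomials and find a family of binary points on which all
variables of $\cL$ have low degree. The three statements are then proved in turn.

\subsection{The Objective Functions}

For $i<j$, consider the $0/1$-valued polynomials
\[
 t_{ii}\define x_{ii}x'_{ii}\qquad\text{and}\qquad
 t_{ij}\define x_{ij}+x'_{ij}-2x_{ij}x'_{ij}.
\]
For $A\subseteq[N]$, define
\[
 p_A\define\sum_{i\in A}g_i,\qquad\text{where}\qquad
 g_i\define c_i-\sum_{j=i+1}^N t_{i,j-1}(1-t_{ij}).
\]
All monomials of $p_A$ lie in $\cS\cup\cT_N$, and its coefficients are integers
bounded by an absolute constant.

The value $g_i(x)$ is an integer and at most~$1$. If it equals~$1$, then $c_i=1$,
hence $t_{ii}=1$, and hence $t_{ij}=1$ for all $j>i$. The latter implies $c_j=0$
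for all $j>i$. So $g_i(x)>0$ is possible only if $i$ is the \emph{last} column
with $c_i=1$, which proves $p_A\le1$. Note that the linearized inequalities
$c_i\le1$ and $t_{i,j-1}(1-t_{ij})\ge0$ already give the bound $N$.
By~\ref{it:gap}, compact polyhedral linearizations improve on it by at most a
polylogarithmic factor in the worst case.

Given $\mu\in\{0,1\}^{N\times N}$ and $I,J\subseteq[N]$, let $x(I,J)$ be the point
at which cell $(i,j)$ has state
\[
 \begin{cases}
  (1,1)&\text{if }j\in J,\\
  (\mu_{ij},1-\mu_{ij})&\text{if }j\notin J\text{ and }i\in I\cup\{j\},\\
  (\mu_{ij},\mu_{ij})&\text{otherwise,}
 \end{cases}
\]
and let $x(J)\define x(J,J)$.

\begin{lemma}\label{lem:values}
For every $\mu$ and every set $J\subseteq[N]$ of even numbers,
\[
 p_A(x(J))=\sum_{i\in A\cap J}\big(1-|\{j\in J:j>i\}|\big).
\]
In particular, this value is $0$ if $A\cap J=\varnothing$, it is $1$ if
$A\cap J=\{\max J\}$, and it is $|J|-\binom{|J|}2$ if $J\subseteq A$.
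\end{lemma}

\begin{proof}
Because of the diagonal cells, $c_j=1$ holds exactly for $j\in J$. If $i\notin J$,
then $t_{ij}=0$ for all $j\ge i$, so $g_i=0$. If $i\in J$, then $t_{ii}=1$, and for
$j>i$ we have $t_{ij}=0$ exactly if $j\in J$. As $J$ contains no consecutive
numbers, $t_{i,j-1}(1-t_{ij})=1$ holds exactly for those $j>i$ that lie in $J$.
\end{proof}

Taking $J=\{i\}$ with $i\in A$, for which the parity of $i$ is irrelevant, shows
that $p_A$ has maximum~$1$ if $A\ne\varnothing$.

\subsection{Reducing the Degree}

The \emph{degree} of a function on the subsets of a set $Z$ is its degree as a
multilinear polynomial in the characteristic vector. The next lemma adapts an
idea from proof complexity, where bits are encoded as parities so that a random
restriction eliminates long terms; see, e.g., \cite{Ben}.

\begin{lemma}\label{lem:degree}
Let $N$ be sufficiently large, let $\cM$ be a set of at most $s$ signed monomials,
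and let $d\define3\lceil9\ln(2s)\rceil$. Then there are $\mu$ and a set
$Z\subseteq[N]$ of at least $N/20$ even numbers such that, for each $m\in\cM$, the
function $J\mapsto m(x(J))$ on the subsets of $Z$ has degree at most $d$.
\end{lemma}

\begin{proof}
Let $h\define d/3$. Choose $\mu$ uniformly, and choose $U,V\subseteq[N]$ by
including each element with probability $1/3$, all independently. Fix $m\in\cM$.
We claim that, with probability at least $1-(8/9)^h$, the function $m(x(I,J))$ of
$I\subseteq U$ and $J\subseteq V$ depends on at most $3h$ of the bits $[i\in I]$
and $[j\in J]$.

In each cell met by $m$, select one literal of $m$. For $j\notin J$, the selected
literal in cell $(i,j)$ equals $\mu_{ij}$ or $1-\mu_{ij}$, and which of the two
depends only on $[i\in I]$.

\medskip\noindent
\textbf{Case 1:} $m$ meets at least $h$ columns.\\
Choose $h$ cells met by $m$ in distinct columns, and let $k_i$ of them lie in row
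$i$. If $m(x(I,J))=1$ for some $I\subseteq U$ and $J\subseteq V$, then the
following event occurs for each row $i$: there is $\beta\in\{0,1\}$, with $\beta=0$
unless $i\in U$, such that every chosen cell $(i,j)$ has $j\in V$ or a selected
literal that is true for $[i\in I]=\beta$ and $j\notin J$. For fixed $\beta$, each
cell satisfies this condition independently with probability
$\frac13+\frac23\cdot\frac12=\frac23$. So for $k_i\ge1$ the event has probability
at most $\frac43(\frac23)^{k_i}\le(\frac89)^{k_i}$. The events for distinct rows
are independent, since the chosen columns are distinct. Hence, the function is
zero with probability at least $1-(8/9)^h$.

\medskip\noindent
\textbf{Case 2:} $m$ meets fewer than $h$ columns.\\
Call a cell $(i,j)$ met by $m$ \emph{blocked} if $i\notin U$ and its selected
literal is false for $i\notin I$ and $j\notin J$. This has probability $1/3$,
independently for cells in distinct rows. Call a column met by $m$ \emph{open} if
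it has no blocked cell. If column $j$ has a blocked cell, then the product of the
literals of $m$ in that column is zero for $j\notin J$ and constant for $j\in J$.
Thus, the function depends only on the bits of the columns met by $m$ and of the
rows that $m$ meets in open columns.

Fix a set of columns met by $m$ in which $m$ meets at least $2h$ rows. All of
them are open with probability at most $(2/3)^{2h}$. There are at most $2^h$ such
sets, so the claim fails with probability at most $2^h(2/3)^{2h}=(8/9)^h$.

\medskip
Since $(8/9)^h\le e^{-h/9}\le1/(2s)$, the conclusion of the claim holds for all
$m\in\cM$ with probability at least $1/2$. Let $Z$ be the set of even elements of
$U\cap V$. Its cardinality is binomial with parameters $\lfloor N/2\rfloor$ and
$1/9$, so $|Z|\ge N/20$ with probability tending to~$1$. Fix an outcome with both
properties. For $J\subseteq Z$, each $m(x(J,J))$ depends on at most $3h=d$ bits,
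and so it has degree at most $d$.
\end{proof}

For the rest of this section, fix a linearization $\cL$ of size $s$ and take
$\mu$, $Z$ and $d$ from Lemma~\ref{lem:degree}. Note that $s\ge n\ge N$ and
$d=\cO(\log s)$. For $J\subseteq Z$, let
\[
 Q(J)\define\Phi(y(x(J)))\oplus(1).
\]
This matrix is positive semidefinite of order at most $s$, and its entries have
degree at most $d$. If $\cL(p_A)\le\gamma$, then Proposition~\ref{prop:dual} gives
$\Lambda_A\succeq0$ with
\begin{equation}\label{eq:psd}
 \gamma-p_A(x(J))=\langle\Lambda_A,Q(J)\rangle\qquad\text{for all }J\subseteq Z.
\end{equation}
In the polyhedral case, this reads
\begin{equation}\label{eq:lp}
 \gamma-p_A(x(J))=\sum_q\lambda_{A,q}\,q(J)\qquad\text{for all }J\subseteq Z,
\end{equation}
where $\lambda_{A,q}\ge0$ and $q$ ranges over the diagonal entries of $Q$. These
are at most $s$ nonnegative functions of degree at most $d$, and they do not
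depend on $A$.

\subsection{Exact Polyhedral Linearizations}

A family $\mathcal A$ of subsets of $Z$ \emph{shatters} $D\subseteq Z$ if every
subset of $D$ equals $A\cap D$ for some $A\in\mathcal A$. The Sauer--Shelah
lemma~\cite{Sau} states that $|\mathcal A|\le\sum_{k\le d}\binom{|Z|}k$ if
$\mathcal A$ shatters no set of more than $d$ elements.

\begin{proof}[Proof of Theorem~\ref{thm:lower}\,\ref{it:exact}]
We have~\eqref{eq:lp} with $\gamma=1$ for every $A\subseteq Z$. At $J=\varnothing$,
the left-hand side is~$1$, so some $q$ has $\lambda_{A,q}>0$ and
$q(\varnothing)>0$. Fix a function $q$ that serves in this way for a family
$\mathcal A$ of at least $2^{|Z|}/s$ sets.

Suppose that $\mathcal A$ shatters $D$, and let $\varnothing\ne J\subseteq D$. There
is $A\in\mathcal A$ with $A\cap J=\{\max J\}$. By Lemma~\ref{lem:values}, the
left-hand side of~\eqref{eq:lp} vanishes for this pair, and hence $q(J)=0$. On the
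subsets of $D$, with characteristic vector $z$, the function $q$ therefore equals
$q(\varnothing)\prod_{j\in D}(1-z_j)$. This implies $|D|\le d$, and so
\[
 2^{|Z|}/s\le\sum_{k\le d}\binom{|Z|}k.
\]
If $d\le|Z|/4$, the right-hand side is at most $2^{|Z|}e^{-|Z|/8}$ by Hoeffding's
inequality, which gives $s\ge e^{|Z|/8}$. Otherwise, $|Z|<4d=\cO(\log s)$. In both
cases, $\log s=\Omega(N)$.
\end{proof}

\subsection{Integrality Gaps}

For $\delta\in\R^Z$ and $J\subseteq Z$, write $\delta(J)\define\sum_{j\in J}\delta_j$
and $\|\delta\|_J\define(\sum_{j\in J}\delta_j^2)^{1/2}$. Let
$\bar A\define Z\setminus A$. For each function $q$ in~\eqref{eq:lp}, define
\[
 \delta^q_j\define q(\varnothing)-q(\{j\})\le q(\varnothing).
\]
To certify the bound for $p_A$, the functions $q$ must decrease more in the
directions in $A$ than in those in $\bar A$. The first lemma limits this
difference, using that there are few functions. The second uses their degree.

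\begin{lemma}\label{lem:split}
Let $k\define\lceil\log_2(8sN)\rceil$. There is $A\subseteq Z$ with $|A|\ge|Z|/2$
such that
\[
 \delta^q(A)-\delta^q(\bar A)\le k\,q(\varnothing)+3k\,\|\delta^q\|_{\bar A}
 \qquad\text{for all }q.
\]
\end{lemma}

\begin{proof}
Choose $A\subseteq Z$ uniformly. Fix $q$ and let $\delta\define\delta^q$. Sort $Z$
by decreasing $|\delta_j|$, and cut it into consecutive groups of $k$ elements,
the last of which may be smaller. Let $\Gamma$ be the first group. Consider the
events that
\begin{enumerate}[label=(\roman*)]
\item every group of $k$ elements meets $\bar A$, and
\item $\delta(A\setminus\Gamma)-\delta(\bar A\setminus\Gamma)
 \le\sqrt{2k}\,\|\delta\|_{Z\setminus\Gamma}$.
\end{enumerate}
The first fails with probability at most $N2^{-k}$. The second fails with
probability at most $e^{-k}$ by Hoeffding's inequality. Thus, both hold for all
$q$ with probability at least $3/4$, and we can fix such a set $A$ with
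$|A|\ge|Z|/2$.

By~(i), all entries $|\delta_j|$ in a group other than $\Gamma$ are bounded by the
entry of an element of $\bar A$ in the preceding group. Hence,
$\|\delta\|_{Z\setminus\Gamma}\le\sqrt k\,\|\delta\|_{\bar A}$. Moreover,
$\delta(A\cap\Gamma)\le k\,q(\varnothing)$, and
$-\delta(\bar A\cap\Gamma)\le\sqrt k\,\|\delta\|_{\bar A}$ by the Cauchy--Schwarz
inequality. Adding the last two inequalities to~(ii) proves the lemma, because
$\sqrt2\,k+\sqrt k\le3k$.
\end{proof}

\begin{lemma}\label{lem:markov}
If~\eqref{eq:lp} holds for $A$, then
$\sum_q\lambda_{A,q}\|\delta^q\|_{\bar A}\le7d^2\gamma$.
\end{lemma}

\begin{proof}
Fix $J\subseteq\bar A$. For $t\in[0,1]$, let $J_t$ contain each element of $J$
independently with probability $t$. Then $P_q(t)\define\E\,q(J_t)$ is a polynomial
of degree at most $d$ that is nonnegative on $[0,1]$, and $P_q'(0)=-\delta^q(J)$.
By Lemma~\ref{lem:values}, $\sum_q\lambda_{A,q}P_q(t)=\gamma$. Therefore,
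\[
 P\define\sum_q\lambda_{A,q}\sgn(\delta^q(J))\,P_q
\]
satisfies $|P|\le\gamma$ on $[0,1]$. Markov's inequality for polynomials,
$|P'(0)|\le2d^2\max_{[0,1]}|P|$, yields
\begin{equation}\label{eq:markov}
 \sum_q\lambda_{A,q}|\delta^q(J)|\le2d^2\gamma.
\end{equation}
Now let $J\subseteq\bar A$ be uniformly random. Khintchine's inequality gives
\[
 \|\delta^q\|_{\bar A}\le\sqrt3\;\E\,|\delta^q(J)-\delta^q(\bar A\setminus J)|
 \le2\sqrt3\;\E\,|\delta^q(J)|.
\]
The lemma follows by averaging~\eqref{eq:markov}, since $4\sqrt3\le7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\,\ref{it:gap}]
Take $A$ from Lemma~\ref{lem:split}. We can assume that $\gamma\define\cL(p_A)$ is
finite. By~\eqref{eq:lp} and Lemma~\ref{lem:values}, we have
$\sum_q\lambda_{A,q}\,q(\varnothing)=\gamma$, and $\sum_q\lambda_{A,q}\,\delta^q_j$
equals $1$ for $j\in A$ and $0$ for $j\in\bar A$. The two lemmas now give
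\[
 \frac N{40}\le|A|=\sum_q\lambda_{A,q}\big(\delta^q(A)-\delta^q(\bar A)\big)
 \le k(1+21d^2)\,\gamma.
\]
Since $k$ and $d$ are in $\cO(\log s)$, the statement follows.
\end{proof}

\subsection{Semidefinite Linearizations}

For $J\subseteq A$, we have $1-p_A(x(J))=\frac12(|J|-1)(|J|-2)$. Lee, Prakash,
de Wolf and Yuen~\cite{LPWY} proved that this function is not close to a sum of
squares of low degree. That does not suffice here, because $Q$ need not be a sum
of squares of low degree. Instead, we find two similar certificates for different
objectives and study a mixed term between them. The way of finding them follows
the idea behind lower bounds for quantum random access codes~\cite{Nay}.

We use three known facts, where $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$
denote the spectral, trace and Frobenius norms.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $S_1,\dots,S_k$ are symmetric of order at most $s$ with
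$\|S_l\|\le1$, and $\varepsilon\in\{\pm1\}^k$ is uniform, then
$\E\,\lambda_{\max}(\sum_l\varepsilon_lS_l)\le\sqrt{2k\ln s}$; see
\cite[Section~4.6]{Tro}.
\item\label{F2} If $X,X'\succeq0$, then $\|\sqrt X-\sqrt{X'}\|_F^2\le\|X-X'\|_1$;
see~\cite{PS}.
\item\label{F3} If a real polynomial $H$ satisfies $|H(t)|\le\alpha$ for
$t=1,\dots,b$ and $|H'(\xi)|\ge\eta>0$ for some $\xi\in[1,b]$, then
$(\deg H)^2\ge\eta(b-1)/(\eta+2\alpha)$. This is due to Ehlich and Zeller and to
Rivlin and Cheney; see~\cite{NS}.
\end{enumerate}

\begin{lemma}\label{lem:mixed}
Suppose that~\eqref{eq:psd} holds with $\gamma=11/10$ for all $A\subseteq Z$. Let
$k\define\lceil968\ln s\rceil$, and let $Z_1,\dots,Z_k\subseteq Z$ be disjoint.
Then, for some $l\in[k]$, there is a function $f$ of degree at most $d$ on the
subsets of $Z_l$ with
\[
 f(\varnothing)\ge\tfrac{21}{20}\qquad\text{and}\qquad
 f(J)^2\le\tfrac{11}{100}+\tfrac{11}{20}(|J|-1)(|J|-2)
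 \quad\text{for all }J\subseteq Z_l.
\]
\end{lemma}

\begin{proof}
For uniform $\varepsilon\in\{\pm1\}^k$, let $A(\varepsilon)$ be the union of the
sets $Z_l$ with $\varepsilon_l=1$. Put $C\define Q(\varnothing)^{1/2}$ and
$X_\varepsilon\define C\Lambda_{A(\varepsilon)}C/\gamma$. By~\eqref{eq:psd} at
$J=\varnothing$, the matrix $X_\varepsilon\succeq0$ has trace~$1$. Let
$\Delta_l\define\E[\varepsilon_lX_\varepsilon]$, and choose symmetric matrices
$S_l$ with $\|S_l\|\le1$ and $\langle S_l,\Delta_l\rangle=\|\Delta_l\|_1$.
By~\ref{F1},
\[
 \sum_{l=1}^k\|\Delta_l\|_1
 =\E\Big\langle\sum_{l=1}^k\varepsilon_lS_l,X_\varepsilon\Big\rangle
 \le\sqrt{2k\ln s}\le\frac k{22}.
\]
Fix $l$ with $\|\Delta_l\|_1\le1/22$. Let
$\Lambda_\pm\define\E[\Lambda_{A(\varepsilon)}\mid\varepsilon_l=\pm1]$ and
$X_\pm\define C\Lambda_\pm C/\gamma$. These two matrices $X_\pm$ have trace~$1$,
and $X_+-X_-=2\Delta_l$. Hence, \ref{F2} gives
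$\langle\sqrt{X_-},\sqrt{X_+}\rangle\ge21/22$.

By the polar decomposition, $C\Lambda_\pm^{1/2}=\sqrt{\gamma X_\pm}\,O_\pm$ with
orthogonal matrices $O_\pm$. The matrices
$W_\pm\define\Lambda_\pm^{1/2}O_\pm^\top$ satisfy $W_\pm W_\pm^\top=\Lambda_\pm$
and $CW_\pm=\sqrt{\gamma X_\pm}$. Define
\[
 f(J)\define\tr\big(W_-^\top Q(J)W_+\big).
\]
This function is linear in $Q(J)$, so its degree is at most $d$. Moreover,
$f(\varnothing)=\langle CW_-,CW_+\rangle\ge\frac{21}{22}\gamma=\frac{21}{20}$.

A set $J\subseteq Z_l$ is disjoint from $A(\varepsilon)$ if $\varepsilon_l=-1$, and
it is contained in $A(\varepsilon)$ otherwise. We apply the Cauchy--Schwarz
inequality to the matrices $Q(J)^{1/2}W_\pm$, and then use~\eqref{eq:psd} and
Lemma~\ref{lem:values}. This gives
\[
 f(J)^2\le\langle\Lambda_-,Q(J)\rangle\,\langle\Lambda_+,Q(J)\rangle
 =\gamma\Big(\gamma-|J|+\binom{|J|}2\Big),
\]
which is the claimed bound.
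\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\,\ref{it:sdp}]
Let $k$ be as in Lemma~\ref{lem:mixed} and $b\define\lfloor|Z|/k\rfloor$. We show
$b\le169d^2+1$. This suffices, since it implies $N/20\le|Z|<k(b+1)=\cO(\log^3s)$.

We can assume $b\ge2$. Apply the lemma to $k$ disjoint sets of cardinality $b$.
For $t=0,\dots,b$, the average of a monomial of degree $u$ over the $t$-element
subsets of $Z_l$ is $\binom tu/\binom bu$. Hence, the corresponding average of $f$
is given by a polynomial $G(t)$ of degree at most $d$. The lemma yields
\[
 \tfrac{21}{20}\le G(0)\le\tfrac{11}{10},\qquad |G(1)|,\,|G(2)|\le\tfrac13,\qquad
 |G(t)|\le t\quad\text{for }t=1,\dots,b.
\]
The polynomial $H(t)\define(G(t)-G(0))/t$ thus satisfies $|H(t)|\le21/10$ for
$t=1,\dots,b$, and
\[
 H(2)-H(1)=\tfrac12G(0)+\tfrac12G(2)-G(1)\ge\tfrac{21}{40}-\tfrac16-\tfrac13
 =\tfrac1{40}.
\]
By the mean value theorem, \ref{F3} applies with $\alpha=21/10$ and $\eta=1/40$.
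It gives $d^2\ge(b-1)/169$.
\end{proof}

\begin{remark}\label{rem:degree}
Degree slightly above logarithmic suffices for a superpolynomial separation. Take
disjoint copies of $\cT_N$ with $n$ variables in total. The degree is $2N$, and the
multilinear polytope is a Cartesian product with a formulation of size
$\cO(nN^2)$. The proofs above apply after fixing the variables of all but one copy
to zero. Hence, exact polyhedral linearizations have size $2^{\Omega(N)}$, which
is superpolynomial for $N=\omega(\log n)$.
\end{remark}

\section{Existence of Subexponential Linearizations}\label{sec:existence}

Our second main result shows that no family gives a substantially larger
separation.

\begin{theorem}\label{thm:upper}
Let $\cT\ne\varnothing$ have length $\ell$, and let $s\define\xc(\BMP(\cT))$. Then
$\cT$ has an exact polyhedral linearization without complemented variables of size
$2^{\cO(\sqrt\ell\,\log\ell\,\log s)}$.
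\end{theorem}

The \emph{incidence graph} $G(\cT)$ has the variables and the target monomials as
nodes, and an edge $\{i,m\}$ whenever $i\in m$. It has at most $\ell$ nodes and at
most $\ell$ edges. We show that small extension complexity forces small treewidth
of $G(\cT)$, and that monomials can exploit small treewidth.

\subsection{Properties of the Incidence Graph}

A graph $H$ is an \emph{induced minor} of $G$ if there are disjoint connected node
sets $X_u$ in $G$, $u\in V(H)$, such that distinct sets $X_u$ and $X_v$ are joined
by an edge exactly if $\{u,v\}\in E(H)$. Let $H_k$ arise from the complete graph
on $[k]$ by replacing each edge with a path that has four inner nodes.

\begin{lemma}\label{lem:minor}
If $k\ge2$ and $H_k$ is an induced minor of $G(\cT)$, then
$\xc(\BMP(\cT))\ge(3/2)^k$.
\end{lemma}

\begin{proof}
For $1\le u<v\le k$, take a shortest path from $X_u$ to $X_v$ whose inner nodes lie
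in the four sets belonging to the pair $u,v$. It has at least four inner nodes.
They induce a path, only the first has a neighbor in $X_u$, and only the last has
a neighbor in $X_v$. The second or the third inner node is a monomial, which we
call $m_{uv}$.

Let $W$ consist of $X_1,\dots,X_k$ and the inner nodes of all these paths. Deleting
all nodes $m_{uv}$ from the subgraph induced by $W$ leaves $k$ components
$C_1,\dots,C_k$ with $X_u\subseteq C_u$. Each $m_{uv}$ has exactly two neighbors in
$W$, a variable in $C_u$ and a variable in $C_v$.

The inequalities $y_{\{i\}}\le1$, and $y_m\le y_{\{i\}}$ for $i\in m$, are valid
for $\BMP(\cT)$. Consider the face on which the former are tight for all variables
$i\notin W$ and the latter are tight for all edges $\{i,m\}$ within a component. At
a vertex of this face, all variables in $C_u$ have a common value $\xi_u$ by
connectivity, and $y_{m_{uv}}=\xi_u\xi_v$. Every $\xi\in\{0,1\}^k$ occurs, because
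each variable of a monomial in $C_u$ lies in $C_u$ or outside $W$. Thus, the face
projects onto the Boolean quadric polytope on $k$ variables. Its extension
complexity is at least $(3/2)^k$ by Kaibel and Weltge~\cite{KW}, and passing to
faces and projections does not increase extension complexity.
\end{proof}

\begin{lemma}\label{lem:separator}
In the setting of Theorem~\ref{thm:upper}, the graph $G(\cT)$ has treewidth
$\cO(\sqrt\ell\,\log\ell\,\log s)$.
\end{lemma}

\begin{proof}
A \emph{balanced separator} is a node set whose removal splits a graph into two
nonadjacent parts, each with at most two thirds of the nodes. Korhonen and
Lokshtanov~\cite{KL} proved that a graph $G$ without $H$ as an induced minor has a
balanced separator of size
\[
 \cO\Big(\log|V(G)|\cdot\sqrt{|V(H)|+|E(H)|}\cdot\sqrt{|E(G)|}\Big),
\]
where the hidden constant is absolute. By Lemma~\ref{lem:minor}, there is
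$k=\cO(\log s)$ such that no induced subgraph of $G(\cT)$ has $H_k$ as an induced
minor. As $H_k$ has $\cO(k^2)$ nodes and edges, every induced subgraph, and hence
every subgraph, has a balanced separator of size $\cO(k\sqrt\ell\log\ell)$. By
Dvo\v r\'ak and Norin~\cite{DN}, the treewidth is at most a constant multiple of
any such bound.
\end{proof}

\subsection{Constructing the Linearization}

Extended formulations for bounded incidence treewidth are due to~\cite{CDD}. To
obtain one with monomials, we split the target monomials along a tree
decomposition and apply the junction tree argument of~\cite{BM,WJ}.

\begin{lemma}\label{lem:treewidth}
If $G(\cT)$ has treewidth $w$, then $\cT$ has an exact polyhedral linearization
without complemented variables of size $\cO(8^w\ell)$.
\end{lemma}

\begin{proof}
Take a rooted tree decomposition of width $w$ with $\cO(\ell)$ nodes, each having
at most two children. Denote the bag of node $\tau$ by $B_\tau$. For a target
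monomial $m\in B_\tau$, let $m_\tau$ be the set of variables of $m$ that occur in
bags of the subtree rooted at $\tau$. Then
\begin{equation}\label{eq:and}
 m_\tau=(m\cap B_\tau)\cup\bigcup\{m_{\tau'}:\tau'\text{ is a child of }\tau,\
 m\in B_{\tau'}\}.
\end{equation}
Indeed, if $m\notin B_{\tau'}$ for a child $\tau'$, then $m$ does not occur in its
subtree. A variable of $m$ occurring in that subtree also shares a bag with $m$,
so it lies in $B_\tau$. For the topmost node $\tau$ with $m\in B_\tau$, we have
$m_\tau=m$.

Let $L_\tau$ consist of the following at most $3(w+1)$ \emph{items}: the variables
in $B_\tau$, and the pairs $(m,\tau')$ with $m\in\cT\cap B_\tau\cap B_{\tau'}$,
where $\tau'$ is $\tau$ or a child of $\tau$. Each item $a$ represents a monomial
$a(x)$, namely the variable itself or $m_{\tau'}(x)$. For $K\subseteq L_\tau$,
expand
\[
 \prod_{a\in K}a(x)\prod_{a\in L_\tau\setminus K}(1-a(x))
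\]
using $x_i^2=x_i$, and replace each nonconstant monomial by its $y$-variable. Call
the result $\pi_{\tau,K}(y)$. The linearization consists of all monomials arising
in this way and of the valid inequalities $\pi_{\tau,K}(y)\ge0$. It contains
$\cS\cup\cT$ and has size $\cO(8^w\ell)$.

Let $y$ be feasible. Identities between polynomials on $\{0,1\}^n$ carry over to
their linearized forms. Hence, the numbers $\pi_{\tau,K}(y)$ form a probability
distribution on the $0/1$-assignments to $L_\tau$, assignments that arise from no
$x$ have probability zero, and the distributions of adjacent nodes agree on common
items. Each item occurs at a connected set of nodes. Sampling from the root
downwards, conditionally on the common items, therefore gives a random assignment
to all items with these marginals. Let $x$ be its restriction to the variables.
By~\eqref{eq:and} and induction from the leaves, every item $(m,\tau)$ has the value
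$m_\tau(x)$. Thus, $y_m=\E\,m(x)$ for all $m\in\cS\cup\cT$, which proves exactness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Combine Lemmas~\ref{lem:separator} and~\ref{lem:treewidth}.
\end{proof}

We can now answer the questions from the introduction.

\begin{corollary}
If a class of multilinear polytopes has extension complexity polynomial in the
length $\ell$, then it has exact polyhedral linearizations of size
$2^{\cO(\sqrt\ell\log^2\ell)}$. For the families $\cT_N$, the extension complexity
is $\cO(\ell^2)$, and the smallest exact polyhedral linearization has size
$2^{\Theta(\sqrt\ell)}$. Both statements hold with or without complemented
variables.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:compact}, \ref{thm:lower} and~\ref{thm:upper}, only the upper
bound $2^{\cO(N)}$ for $\cT_N$ remains. For each two consecutive columns, form a bag
of their variables and of all target monomials in these variables. This gives a
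path decomposition of $G(\cT_N)$ of width $\cO(N)$, and
Lemma~\ref{lem:treewidth} applies.
\end{proof}

\section{Outlook}

For semidefinite linearizations of $\cT_N$, the smallest exact size lies between
$2^{\Omega(N^{1/3})}$ and $2^{\cO(N)}$, and we do not know the correct exponent.
Moreover, our separation is superpolynomial only if the degree grows faster than
$\log n$ (Remark~\ref{rem:degree}). It does not decide whether monomials are within
a polynomial of the extension complexity for polynomials of fixed degree.

Remark~\ref{rem:variables} suggests extending the linearizations of~\cite{HPW} by
\textsc{AND}-constraints whose inputs are complements of additional monomials.
For $\cT_N$, one such layer of variables, together with linear equations between
them, reduces the size from $2^{\Theta(N)}$ to $\cO(N^4)$. It would be interesting
to know whether each further layer can give another superpolynomial saving, and
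how useful variables of this kind can be selected for a given polynomial.

\end{document}
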